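# What Does Node Sampling Do to a Graph Transformer? It Sorts the Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers are often trained with each node attending to a few sampled nodes, as a cheap substitute for full attention. We show that sampling changes what the positional encoding learns and can make training far faster. We study a one-layer model with a fixed voting head and a trainable shortest-path bias. Consider any $N$-node graph whose $Z$ distances can be consistently ranked by how well they predict the label. Stochastic gradient descent (SGD) with $K\ge2$ uniformly sampled nodes finds the best distance in $N^{O(K\log Z)}$ iterations, whereas full attention can need $N^{\Omega(Z)}$. Sampling also recovers the ranking: the rescaled biases approach an arithmetic progression ordered by predictive quality. For $K<Z$, a lower bound shows that our exponent is optimal up to the factor $\log Z$. Smaller samples therefore give faster training in the worst case.

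## 1 Introduction

A Graph Transformer (GT) can encode a graph by adding to each attention logit a trainable bias that depends on the shortest-path distance (Ying et al., 2021). On large graphs, attention is often restricted to sampled nodes (Zhang et al., 2022). Li et al. (2024) combine these two ingredients. In their data model, labels follow a majority vote in a *core neighborhood* at an unknown distance, and the positional encoding (PE) has to discover that distance.

Their analysis asks for a sufficiently large sample, and its size does not appear in their iteration count. Their experiments, which use twenty sampled nodes, also show something beyond their theory: the whole profile of learned biases follows the accuracy obtainable from each distance. This suggests two questions.

- *Does the PE learn the same thing with sampled attention as with full attention?*
- *How does the time to find the core neighborhood depend on the sample size?*

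We answer both in their model, with the PE as the only trained parameter. Our **contributions** are as follows.

**First, sampling finds the core neighborhood in quasi-polynomial time.** The bound is $N^{O(K\log Z)}$ iterations of plain SGD, however small the core neighborhood is. To our knowledge, this is the first finite-time guarantee for sampled softmax attention whose exponent is provably unattainable by full attention.

**Second, sampling sorts the distances.** The bias of a distance grows like its centered rank times the logarithm of the training time, with an explicit error bound. Under full attention, the order of the losing distances depends on the neighborhood sizes even in the limit.

**Third, larger samples can be slower.** We prove a lower bound of $N^{\Omega(\min\{K,Z\})}$ on the training time. On one family of graphs, two sampled nodes reach zero test error in $N^{O(\log N)}$ iterations, while full attention has error at least $1/2$ for $\exp(\Omega(N^{1/3}\log N))$ iterations.

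## 2 Related Works

**Theory of GTs and graph sampling.** The closest work is Li et al. (2024). They train the attention and hidden layers jointly and bound the lead of the core bias when the core neighborhood has at least $N/\mathrm{poly}(Z)$ nodes. We train fewer parameters, so our theorems neither imply nor contradict theirs. For graph convolutions, Li et al. (2022) and Zhang et al. (2023) analyze sampling, and the latter show gains from favoring informative neighbors. Our sampler is uniform. Hou and Tang (2026) observe empirically that GTs can attend at the wrong distance, and DropKey (B. Li et al., 2022) drops keys as a regularizer.

**Softmax dynamics.** With full attention and the same neighborhood sizes at all nodes, our model is softmax policy gradient on a bandit, started from a non-uniform policy. This converges at rate $O(1/t)$ but can be trapped for a long time near a suboptimal action (Mei et al., 2020a,b). Exponential lower bounds are known for Markov decision processes (G. Li et al., 2023). Our lower bound quantifies the same trapping mechanism as a function of $K$. Known remedies change the objective, the parameterization or the update (Mei et al., 2020a,b; Mei and Osband, 2026).

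Varre et al. (2026) prove that attention scores never cross when they start from uniform attention. Here the biases can fall into the wrong order, and undoing it is the main difficulty. Chandak et al. (2020) give conditions for asymptotic convergence of policy gradient with randomly available actions.

**Sorting flows and logarithmic spacing.** Sorting by differential equations is classical (Moser, 1975; Brockett, 1991). Once our biases are ordered and well separated, they approximately obey a first-order Toda system. Logarithmic equal spacing is known for that system (Merle and Zaag, 2012) and agrees with the max-margin limit for exponential tails (Soudry et al., 2018). Our contribution is finite-time control of the earlier phase, in which particles attract, collide and cross.

## 3 Problem Formulation and Learning Algorithm

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N$ nodes. Following Li et al. (2024), each node carries one of two discriminative patterns or a non-discriminative one. We record this as a vote $v_n\in\{+1,-1,0\}$. The nodes to be classified form a set $\mathcal U\subseteq\mathcal V$. They have labels $y_n\in\{\pm1\}$, which are revealed on a nonempty set $\mathcal L\subseteq\mathcal U$.

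Fix $Z\ge2$. For $n'\ne n$, let $z(n,n')=\min\{\operatorname{dist}(n,n'),Z\}$, and let $\mathcal N_z^n=\{n'\ne n:z(n,n')=z\}$. Given a list $\mathcal S$ of nodes other than $n$, the model with PE $b\in\mathbb R^Z$ outputs

$$F(n;\mathcal S)=\frac{\sum_{n'\in\mathcal S}v_{n'}\,e^{b_{z(n,n')}}}{\sum_{n'\in\mathcal S}e^{b_{z(n,n')}}}.\tag{1}$$

For linearly independent patterns, this is the GT of Li et al. with zero query and key matrices and one ReLU neuron for each discriminative pattern. Since $|F|\le1$, the hinge loss equals $1-y_nF$.

**Training algorithm.** Start from $b^{(0)}=0$. Each iteration draws a batch of any fixed size, independently and uniformly from $\mathcal L$. For each $n$ in the batch, $\mathcal S$ consists of $K$ independent uniform draws from $\mathcal V\setminus\{n\}$. We then take a gradient step of size $\eta$ on the mean hinge loss. After $T$ iterations, we call $\eta T$ the *training time*.

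We also consider three variants:

- *Averaged SGD* replaces each gradient by its expectation over $\mathcal S$.
- *Gradient flow* follows the expectation over both $n$ and $\mathcal S$ in continuous time.
- *Full attention*, written $K=\infty$, uses $\mathcal S=\mathcal V\setminus\{n\}$.

Testing always uses full attention. The test error is the fraction of $n\in\mathcal U$ with $y_nF\le0$.

## 4 Theoretical Results

### 4.1 Theoretical Insights

**(P1) Full attention silences comparisons among the losers.** Two distances exchange bias at a rate proportional to the product of their attention weights. When a large but mediocre neighborhood takes the lead, it suppresses every comparison that does not involve it.

**(P2) Sampling keeps every comparison active.** With probability at least $N^{-K}$, the sample contains just two given distances. The rate at which they interact then depends on their own biases, however far ahead the leader is.

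**(P3) The losers lift the winner.** Because the losers keep competing, they spread out. The best distance gains from every comparison, so this expansion carries it to the top.

### 4.2 Data Model Assumptions

The winning margin of Li et al. is $\Delta_n(z)=y_n\sum_{n'\in\mathcal N_z^n}v_{n'}$. For a nonempty neighborhood, the normalized margin is $r_n(z)=\Delta_n(z)/|\mathcal N_z^n|$.

**Definition 4.1.** The *head-to-head margin* of $z$ against $z'$ on a set $\mathcal C\subseteq\mathcal L$ is the integer

$$h_{\mathcal C}(z,z')=\sum_{n\in\mathcal C}\big(\Delta_n(z)|\mathcal N_{z'}^n|-\Delta_n(z')|\mathcal N_z^n|\big).$$

A *size class* is a maximal set of labeled nodes sharing the vector $(|\mathcal N_1^n|,\dots,|\mathcal N_Z^n|)$.

**Assumption 4.2** (Consistent ranking). The distances have an ordering $z_1,\dots,z_Z$ such that $h_{\mathcal L}(z_i,z_j)>0$ for all $i<j$. If $K\ge3$, then also $h_{\mathcal C}(z_i,z_j)\ge0$ for all $i<j$ and every size class $\mathcal C$.

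For $K=2$, this only excludes ties and cycles among the comparisons. For every $K$, it holds if there is a single size class, the neighborhoods are nonempty, and the mean normalized margins are distinct. Vertex-transitive graphs, for example, have a single size class.

We call $z_1$ the *core distance* and let $\epsilon_0$ be the fraction of $n\in\mathcal U$ with $\Delta_n(z_1)\le0$. Li et al. define the core distance by unnormalized margins but normalize them in their empirical check (their Appendix A.1). Our definition follows the normalized version.

### 4.3 Main Theoretical Result for Sampled Attention

Below, $C$ is a sufficiently large absolute constant, $\delta\in(0,1)$, and for finite $K$,

$$s=\log(1+8K\eta T).$$

**Theorem 4.3** (Sampling finds the core). *Suppose that Assumption 4.2 holds, $2\le K<\infty$, and*

$$\eta\le N^{-CK}/\log(2T/\delta).\tag{2}$$

*If $\eta T\ge N^{CK\log Z}$, then with probability at least $1-\delta$,*

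$$b^{(T)}_{z_1}-b^{(T)}_z\ge s/128\qquad\text{for all }z\ne z_1,$$

*and the test error is at most $\epsilon_0$. In particular, $N^{O(K\log Z)}\log(2/\delta)$ iterations suffice.*

**Remark 1.** The theorem allows batch size one, two sampled nodes, and a core neighborhood containing a single node. This theorem and the next also hold for averaged SGD. They hold deterministically for gradient flow, with its time $t$ in place of $\eta T$.

### 4.4 What Else Does the Positional Encoding Learn?

Define the centered rank vector $\rho$ by $\rho_{z_i}=\frac{Z+1}2-i$.

**Theorem 4.4** (Sampling sorts the distances). *Suppose that Assumption 4.2 and (2) hold, $2\le K<\infty$, and $\eta T\ge1$. With probability at least $1-\delta$,*

$$\Big\|\frac{b^{(T)}}s-\rho\Big\|^2\le\frac{C(K\log N+\log s)\log Z}{s}\,\|\rho\|^2 .$$

For fixed $K$, any fixed relative accuracy is thus reached in quasi-polynomial time. For gradient flow, $b(t)/\log t\to\rho$, so the order is eventually exact. The limit depends on the graph only through the ranks. This offers an explanation for the profiles in Section 5.2 of Li et al. (2024). Full attention behaves differently.

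**Proposition 4.5.** *Suppose that Assumption 4.2 holds with a single size class, with sizes $N_z$ and mean normalized margins $r_z$. Under full-attention gradient flow, for all $z,z'\ne z_1$,*

$$b_z(t)-b_{z'}(t)\longrightarrow\log\frac{N_{z'}(r_{z_1}-r_{z'})}{N_z(r_{z_1}-r_z)}.$$

A small, poor neighborhood can therefore stay ahead of a large, better one forever.

### 4.5 Do More Samples Help? A Comparison with Full Attention

**Theorem 4.6** (Lower bound). *For all integers $Z\ge4$ and $M\ge CZ$, there is an instance with $N=\Theta(ZM^2)$, balanced labels and $\epsilon_0=0$ that satisfies Assumption 4.2 for every $\mathcal L$ and has the following property. For every $2\le K\le\infty$, every $\eta\le1$ and every sequence of batches, averaged SGD has test error at least $1/2$ whenever*

$$\eta T\le N^{\min\{K,\,Z-1\}/6}.$$

**Remark 2.** For $2\le K<Z$, the worst-case training time of averaged SGD lies between $N^{K/6}$ and $N^{CK\log Z}$. For $K=\infty$, averaged SGD is ordinary SGD. Taking $M=\Theta(Z)$ gives the separation stated in the introduction.

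### 4.6 Proof Sketch

Lemma B.1 turns SGD into a system of particles on a line. In each pair, the better distance moves up and the worse one moves down, at a speed between $\kappa e^{-\text{gap}}$ and $e^{-\text{gap}}$, where $\kappa=N^{-O(K)}$. An argument that lost a factor $1/\kappa$ at each overtaking would give an exponent linear in $Z$, so we need a global potential.

If only adjacent particles interacted, the total length of all inverted pairs could not increase. Collisions of three or more particles break this monotonicity. We restore it with an envelope that virtually spreads a crowded group of $R$ particles to a spacing that grows like $\log R$. This growth forces a wide gap at both ends of each group, so the envelope is almost unaffected by collisions inside it (Lemma B.3). It is also the source of the factor $\log Z$.

Summing the envelope proves Theorem 4.4. For Theorem 4.3, we show that the particles above the best one stay below a fixed barrier, while the whole system must expand beyond it.

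## 5 Conclusion, Limitation, and Future Work

Node sampling makes the PE learn a ranking of distances, and it reduces the worst-case exponent of the training time from $\Omega(Z)$ to $O(K\log Z)$.

We train only the PE, require a ranking without ties, and use a small step size. The constants are too large to predict behavior at practical values such as $K=Z=20$, and we report no experiments. It remains open whether the factor $\log Z$ can be removed and whether the entire order becomes exact in quasi-polynomial time. The particle analysis allows arbitrary time-dependent coefficients within fixed bounds, which may help in treating jointly trained layers.

# APPENDIX

Section A fixes notation. Section B states three key lemmas and proves the main results. Section C proves the lemmas.

## A Preliminaries

Except in the proof of Theorem 4.6, we relabel the distances so that $z_i=i$. Let $e_1,\dots,e_Z$ be the standard basis.

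**Definition A.1.** Let $\kappa\in(0,1]$ and $\tau\ge1$. A Lipschitz path $b:[0,\tau]\to\mathbb R^Z$ with $b(0)=0$ is a *$\kappa$-sorting flow* if, for almost every $t$,

$$\dot b=\sum_{i<j}f_{ij}(t)(e_i-e_j),\qquad \kappa e^{-|b_i-b_j|}\le f_{ij}(t)\le e^{-|b_i-b_j|}.$$

Write $b_{(1)}\ge\dots\ge b_{(Z)}$ for the sorted coordinates, with ties broken arbitrarily. Define

$$S_k=\sum_{l\le k}b_{(l)},\qquad g_k=b_{(k)}-b_{(k+1)}=2S_k-S_{k-1}-S_{k+1},\qquad g=\min_{0<k<Z}g_k .$$

The coordinate sum is conserved, so $S_0=S_Z=0$. Put $a_k=k(Z-k)/2=\sum_{i\le k}\rho_i$. Then $\sum_ka_k=\|\rho\|^2=(Z^3-Z)/12$.

The sequence $S_k+gk^2/2$ is concave in $k$. Hence, for $l<k<r$,

$$S_k\ge\frac{(r-k)S_l+(k-l)S_r}{r-l}+\frac{(k-l)(r-k)}2\,g.\tag{3}$$

We use the parameters

$$s=\log(1+2\tau),\qquad\lambda=\log(Z^6s/\kappa)\ge4,\qquad\nu(t)=Z^2e^{-g(t)-\lambda},\qquad H_R=\sum_{j=1}^R\frac1j .$$

**Definition A.2** (Envelope). Fix $\beta_0\ge0$ and let $\beta(R)=\beta_0+\lambda H_R$. For $0\le l<k<r\le Z$, let

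$$U_k(l,r)=\frac{(r-k)S_l+(k-l)S_r}{r-l}+\frac{(k-l)(r-k)}2\,\beta(r-l).$$

Set $\tilde S_k=\max\{S_k,\max_{l,r}U_k(l,r)\}$ and $\tilde S_0=\tilde S_Z=0$. At time zero, $\tilde S_k=a_k\beta(Z)$.

**Derivatives of maxima.** At almost every time, a maximum of finitely many Lipschitz functions has the same derivative as each function attaining it. All derivative statements below refer to such times.

In particular, $\dot S_k$ is a signed sum of the $f_{ij}$ over the $k(Z-k)$ pairs separated by the $k$-th gap. Therefore

$$|\dot S_k|\le2a_ke^{-g_k}\le Z^2e^{-g_k}.\tag{4}$$

Let $\phi_k$ be the contribution of the adjacent pair. That is, if $i$ and $j$ occupy positions $k$ and $k+1$, then $\phi_k=f_{ij}$ when $i<j$, and $\phi_k=-f_{ji}$ otherwise.

Finally, let $Q=\langle\rho,b\rangle$. It is nondecreasing, and

$$\dot Q=\sum_{i<j}(j-i)f_{ij}\ge\sum_k|\phi_k|\ge\kappa e^{-g}.\tag{5}$$

## B Key Lemmas and Proof of the Main Theorems

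**Lemma B.1** (Reduction). *Under the hypotheses of Theorem 4.4, with probability at least $1-\delta$, the iterate $b^{(T)}$ is the endpoint of a $\kappa$-sorting flow with $\kappa=N^{-3K}/8$ and $\tau=4K\eta T$. The same holds for averaged SGD, and it holds deterministically for gradient flow with $\tau=4Kt$.*

**Lemma B.2** (Expansion). *Every $\kappa$-sorting flow satisfies:*

1. $\|b(t)\|\le s\|\rho\|$ *for all $t\le\tau$;*
2. $\int_0^\tau\nu\,dt\le1/(12Z)$;
3. $g(t_*)\ge s-\lambda$ *at some time $t_*\le\tau$.*

**Lemma B.3** (Envelope). *For almost every $t$, every tie-breaking and every $0<k<Z$:*

1. *if $\tilde S_k>S_k$, then $\frac d{dt}\tilde S_k\le\nu$;*
2. *if $\tilde S_k=S_k$, then $g_k\ge\lambda$ and $\frac d{dt}\tilde S_k=\dot S_k\le\phi_k+\nu$.*

In the next two proofs we work with the flow from Lemma B.1. The two definitions of $s$ then agree. Assumption 4.2 forces $Z<N$, so

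$$\lambda=O(K\log N+\log s).\tag{6}$$

### Proof of Theorem 4.3

We have $s\ge CK\log N\log Z$. By (6), for $C$ large enough this gives $s\ge128\lambda H_Z$. Take $\beta_0=s/128$, so that $\beta(Z)\le s/64$. Note that $b_1$ is nondecreasing and nonnegative. Define

$$\theta=\frac{Zs}8,\qquad B(x)=\frac{(\theta-x)_+^2}{8s},\qquad\Theta(t)=\max_{0\le k\le Z}\ \max_{x\ge b_1(t)}\big[\tilde S_k(t)-kx-B(x)\big].$$

**Step 1: $\Theta(0)\le0$.** For $x\ge0$, maximizing over real $k$ gives

$$\tilde S_k(0)-kx\le k\Big(\frac{Zs}{128}-x\Big)-\frac{k^2s}{128}\le\frac{32}s\Big(\frac{Zs}{128}-x\Big)_+^2=B(16x)\le B(x).$$

**Step 2: $\dot\Theta\le\nu+Z^2e^{-2s}$.** For fixed $k$, the inner maximum is attained at $x_k=\max\{b_1,\theta-4ks\}$. The quantity $kx_k+B(x_k)$ is a minimum over a shrinking set, so it is nondecreasing in time.

Let $k$ attain the outer maximum. Then $\dot\Theta\le\frac d{dt}\tilde S_k$. This proves the claim if $k\in\{0,Z\}$, and also if $\tilde S_k>S_k$, by Lemma B.3.

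Otherwise $0<k<Z$ and $\tilde S_k=S_k$. Comparing the maximizer $(k,x_k)$ with $(k\pm1,x_k)$, and using $\tilde S\ge S$, gives

$$b_{(k+1)}\le x_k\le b_{(k)}.$$

*Case (a): $x_k=\theta-4ks$.* Comparison with $(k-1,x_k+4s)$ gives

$$S_k-kx_k-2k^2s\ge S_{k-1}-(k-1)(x_k+4s)-2(k-1)^2s.$$

This simplifies to $b_{(k)}\ge x_k+2s$. Hence $g_k\ge2s$, and (4) gives $\dot\Theta\le Z^2e^{-2s}$.

*Case (b): $x_k=b_1>\theta-4ks$.* Here $k+B'(b_1)\ge0$, and Lemma B.3 gives

$$\dot\Theta\le\phi_k+\nu-\big(k+B'(b_1)\big)\dot b_1.$$

Since $b_1$ is one of the coordinates, it equals $b_{(k+1)}$ or $b_{(k)}$.

If $b_1=b_{(k+1)}$, break ties so that index $1$ has position $k+1$. Then $\phi_k\le0$, so $\dot\Theta\le\nu$.

If $b_1=b_{(k)}$, give index $1$ position $k$. Then $\phi_k=f_{1j}\le\dot b_1$ for some $j$. Also $S_{k-1}-(k-1)b_1=S_k-kb_1$, so $(k-1,b_1)$ is another maximizer. Its first-order condition in $x$ is $k-1+B'(b_1)\ge0$. Again $\dot\Theta\le\nu$.

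**Step 3: $b_1(\tau)\ge\theta$.** We have $\tau\le e^s/2$ and $Z^2\le e^s$. Steps 1 and 2 and Lemma B.2 therefore give $\Theta\le1$ on $[0,\tau]$. Taking $x=b_1$ yields

$$\sum_j(b_j-b_1)_+=\max_k(S_k-kb_1)\le B(0)+1=\frac{Z^2s}{512}+1.$$

At time $t_*$, all gaps are at least $s-\lambda\ge0.9s$. Hence $\sum_j|b_j-b_1|\ge0.9s\lfloor Z^2/4\rfloor\ge Z^2s/5$. Since the coordinates sum to zero, at that time

$$Zb_1=\sum_j|b_j-b_1|-2\sum_j(b_j-b_1)_+\ge\frac{Z^2s}5-\frac{Z^2s}{256}-2\ge Z\theta.$$

Monotonicity of $b_1$ gives the claim.

**Step 4: the lead and the test error.** At time $\tau$ we have $B(b_1)=0$, so $\Theta\le1$ implies $\tilde S_1\le b_1+1$. For every $j\ne1$,

$$b_1+1\ge U_1(0,2)=\frac{S_2+\beta(2)}2\ge\frac{b_1+b_j+\beta(2)}2.$$

Thus $b_1-b_j\ge\beta(2)-2\ge s/128$.

At test time, $y_nF$ has the sign of $\sum_ze^{b_z}\Delta_n(z)$. If $\Delta_n(1)\ge1$, this sum is at least $e^{b_1}(1-Ne^{-s/128})$. It is positive because $s/128\ge\lambda>\log N$. The test error is therefore at most $\epsilon_0$. ∎

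### Proof of Theorem 4.4

Take $\beta_0=0$. Lemma B.3 and (5) give

$$\frac d{dt}\Big(\sum_k\tilde S_k-Q\Big)\le Z\nu.$$

Integrating and using Lemma B.2, we obtain at all times

$$\sum_kS_k-Q\le\lambda H_Z\|\rho\|^2+\frac1{12}.$$

At time $t_*$, inequality (3) with $(l,r)=(0,Z)$ gives $S_k\ge a_k(s-\lambda)$. Hence

$$Q(\tau)\ge Q(t_*)\ge(s-\lambda-\lambda H_Z)\|\rho\|^2-\frac1{12}\ge(s-2\lambda H_Z)\|\rho\|^2.$$

The last step uses $\lambda\ge4$, $H_Z\ge3/2$ and $\|\rho\|^2\ge1/2$. Since $\|b(\tau)\|\le s\|\rho\|$,

$$\|b(\tau)-s\rho\|^2\le2s^2\|\rho\|^2-2sQ(\tau)\le4s\lambda H_Z\|\rho\|^2.$$

Divide by $s^2$ and apply (6). ∎

### Proof of Proposition 4.5

We use the variables $e^{-b_z}$, as do Varre et al. (2026) and Barzdukas et al. (2026). Put $D=\sum_zN_ze^{b_z}$, $p_z=N_ze^{b_z}/D$ and $\bar r=\sum_zp_zr_z$. The flow is $\dot b_z=p_z(r_z-\bar r)$. Thus $w_z=e^{-b_z}/N_z$ satisfies $\dot w_z=(\bar r-r_z)/D$, and

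$$w_z-w_1=w_z(0)-w_1(0)+(r_1-r_z)\zeta,\qquad\text{where }\zeta(t)=\int_0^t\frac{dt'}{D}.$$

Suppose that $\zeta$ is bounded. Then $w$ is bounded, and since $\sum_zb_z=0$, so are $b$ and $D$. This makes $\zeta$ unbounded, a contradiction.

Hence $w_z\to\infty$ for every $z\ne1$. The product $\prod_zw_z$ is constant, so $w_1\to0$. It follows that $w_z/w_{z'}\to(r_1-r_z)/(r_1-r_{z'})$, which is the claim. ∎

### Proof of Theorem 4.6

In this proof, indices are actual distances.

**Construction.** Take $2M$ gadgets, half with sign $y=+1$ and half with sign $y=-1$. A gadget has layers $A_0,\dots,A_{Z-1}$.

- $A_0$ is a single node with vote $0$ and label $y$. These nodes form $\mathcal U$.
- $A_1$ is a single node with vote $y$.
- For $z\in J=\{2,\dots,Z-1\}$, layer $A_z$ has $M-z$ nodes with vote $-y$ and $z$ nodes with vote $0$.

All gadgets share a last layer $A_Z$ of $2ZM$ nodes with vote $+1$. Consecutive layers are completely joined. Then $ZM^2<N\le2ZM^2\le M^3$.

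For $n\in\mathcal U$ and $z<Z$, the set $\mathcal N_z^n$ is layer $A_z$ of the gadget containing $n$. The fractions $\pi_z=|\mathcal N_z^n|/(N-1)$ do not depend on $n$. They satisfy $\pi_z=M\pi_1$ for $z\in J$, and $1-\pi_Z\le1/M$.

The votes of all gadgets cancel, so the votes in $\mathcal N_Z^n$ sum to a number in $[ZM,3ZM]$. Thus

$$r_n(1)=1,\qquad|r_n(Z)|\le6/M,\qquad r_n(z)=-1+z/M\quad(z\in J).$$

Every $n\in\mathcal U$ ranks the distances as $1,Z,Z-1,\dots,2$. So Assumption 4.2 holds and $\epsilon_0=0$. Also $r_n(Z)-r_n(z)\ge1/2$ for $z\in J$.

**Updates.** Let $p_z$ be the total attention on distance $z$, and let $\Gamma_{zz'}=\mathbb E[p_zp_{z'}]$. Conditioning on the number $k_z$ of sampled nodes at each distance shows that node $n$ contributes

$$\eta\sum_{z'}\Gamma_{zz'}\big(r_n(z)-r_n(z')\big)$$

to the update of $b_z$, before averaging over the batch. The same formula holds for $K=\infty$. The bounds below hold for each $n$, and hence for every batch. Both $b_1$ and $u=b_1+b_Z=-\sum_{z\in J}b_z$ are nondecreasing.

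Suppose that $\eta T\le M^{\min\{K,Z-1\}/2}$. This covers the range in the theorem because $N\le M^3$. We prove by induction that

$$b_z\le1\quad\text{for all }z<Z.\tag{7}$$

Under (7), we have $u-1\le b_Z\le u$ and $\max_zb_z\le b_Z+2$. Put $c=e^{-4}/4$, and read $M^{-K}$ as zero when $K=\infty$. Then for $z<Z$,

$$\Gamma_{zZ}\ge c\pi_ze^{b_z-b_Z},\qquad\mathbb Ep_z\le M^{-K}+4\pi_ze^{b_z-b_Z}.\tag{8}$$

For $K=\infty$, both bounds follow from $p_z\propto\pi_ze^{b_z}$. For finite $K$, the first follows because $\mathbb E[k_zk_Z]=K(K-1)\pi_z\pi_Z$ and the softmax denominator is at most $Ke^{b_Z+2}$. For the second, $\Pr(k_Z=0)\le M^{-K}$. Outside that event, $p_z\le2e^{b_z-b_Z}k_z/(k_Z+1)$, and

$$\mathbb E\frac{k_z}{k_Z+1}=K\pi_z\,\mathbb E\frac1{1+\mathrm{Bin}(K-1,\pi_Z)}\le\frac{\pi_z}{\pi_Z}\le2\pi_z.$$

**Induction.** Assume (7) at all iterations before $T$. For $z\in J$, (8) and $M\ge CZ$ bound each increment of $b_z$ by

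$$\eta\Big(\frac ZM\,\mathbb Ep_z-\frac12\Gamma_{zZ}\Big)\le\eta M^{-K}.$$

Hence $b_z^{(T)}\le1$.

Let $q=Z-2$ and $\alpha=cqM\pi_1/2\le1$. By (8) and Jensen's inequality, each increment of $u$ is at least

$$\frac\eta2\sum_{z\in J}\Gamma_{zZ}\ge\frac{\eta cM\pi_1}2\,e^{-u}\sum_{z\in J}e^{b_z}\ge\eta\alpha e^{-(1+1/q)u}.$$

By convexity, $e^{(1+1/q)u}$ grows by at least $\eta\alpha$ per step. So $e^{-u^{(t)}}\le(1+\alpha\eta t)^{-q/(q+1)}$. Comparison with an integral, using $\eta\le1$, gives

$$\eta\sum_{t<T}e^{-u^{(t)}}\le\frac{q+1}\alpha(1+\eta T)^{1/(q+1)}.$$

Each increment of $b_1$ is at most $2\eta\,\mathbb Ep_1\le2\eta M^{-K}+8\eta\pi_1e^{2-u}$. Therefore

$$b_1^{(T)}\le2\eta TM^{-K}+\frac{24e^2}{cM}(1+\eta T)^{1/(Z-1)}\le\frac2M+\frac{48e^2}{c\sqrt M}\le1$$

when $C$ is large. This proves (7).

**Test error.** By (7), $b_1\le1$ and $b_Z\ge-1$. For a node with label $-1$, the numerator of (1) under full attention is at least $-e+ZM/e>0$. All these nodes are misclassified. ∎

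## C Proof of the Key Lemmas

### Proof of Lemma B.1

**The gradient.** Fix a node $n$ and its sample. Let $k_i$ be the number of sampled nodes in $\mathcal N_i^n$, and let $V_i$ be $y_n$ times the sum of their votes. Put $D=\sum_ik_ie^{b_i}$. Differentiating $y_nF=\sum_iV_ie^{b_i}/D$ gives

$$\nabla(y_nF)=2K\sum_{i<j}\xi_{ij}\,e^{-|b_i-b_j|}(e_i-e_j),\qquad\xi_{ij}=\frac{(V_ik_j-V_jk_i)\,e^{2\max\{b_i,b_j\}}}{2KD^2}.$$

If $k_ik_j=0$, then $\xi_{ij}=0$. Otherwise, suppose that $b_i\ge b_j$. Then $D\ge k_ie^{b_i}$, so $|\xi_{ij}|\le k_j/(Kk_i)\le1$. The case $b_j\ge b_i$ is symmetric.

**Its mean.** Expand $V_ik_j-V_jk_i$ as a sum over ordered pairs of draws. This gives

$$\mathbb E[\xi_{ij}\mid n]=\frac{K-1}{2(N-1)^2}\,h_{\{n\}}(i,j)\,\omega_n,\qquad\omega_n=\mathbb E\frac{e^{2\max\{b_i,b_j\}}}{(e^{b_i}+e^{b_j}+D')^2},$$

where $D'$ is the contribution of the other $K-2$ draws to $D$.

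If $K=2$, then $\omega_n\ge1/4$ is the same for all $n$, and $h_{\mathcal L}(i,j)\ge1$ by integrality.

If $K\ge3$, then $\omega_n$ is constant on each size class. Every class has $h_{\mathcal C}(i,j)\ge0$, and some class has $h_{\mathcal C}(i,j)\ge1$. On that class $\mathcal N_i^n$ is nonempty. All the other draws fall in it with probability at least $N^{2-K}$, so $\omega_n\ge N^{2-K}K^{-2}$.

In both cases, for every $b$,

$$\mathbb E\,\xi_{ij}\ge\frac{N^{-K-1}}{4K}\ge\mu:=N^{-3K}.$$

This proves the statement for gradient flow, after rescaling time by $4K$. The bounds $|\xi_{ij}|\le1$ and $\mathbb E\xi_{ij}\ge\mu$ are preserved by averaging over a batch or over $\mathcal S$.

**The noise.** Let $w=\lceil8\mu^{-2}\log(Z^2T/\delta)\rceil$. For large $C$, condition (2) implies $\eta\le\mu/(256KZw)$. In particular, $T\ge1/\eta\ge w$. Split the iterations into consecutive windows with lengths in $[w,2w]$.

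By the Azuma–Hoeffding inequality, the average of $\xi_{ij}$ over a given window is below $\mu/2$ with probability at most $e^{-w\mu^2/8}\le\delta/(Z^2T)$. So with probability at least $1-\delta$, all these averages lie in $[\mu/2,1]$.

Let each iteration last $4K\eta$ units of time, and interpolate linearly between the endpoints of the windows. Within a window, every coordinate of the iterates and of the interpolation stays within $4KZ\eta w\le\mu/64$ of its starting value. The ratio of any two values of $e^{-|b_i-b_j|}$ in the window therefore lies in $[1-\mu/8,\,1+\mu/8]$.

The interpolated path thus has the form in Definition A.1, with

$$f_{ij}\,e^{|b_i-b_j|}\in\tfrac12\big[\mu/2-\mu/8,\ 1+\mu/8\big]\subseteq[\mu/8,\,1].\qquad∎$$

### Proof of Lemma B.2

Let $m(t)=\max_{0<k<Z}S_k/a_k$. At a maximizing $k$,

$$g_k\ge m\,(2a_k-a_{k-1}-a_{k+1})=m.$$

By (4), $\dot m\le2e^{-m}$, so $m(t)\le\log(1+2t)\le s$. Summation by parts gives

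$$\|b\|^2=\sum_kS_kg_k\le s\sum_ka_kg_k=s\sum_k\rho_kb_{(k)}\le s\|\rho\|\|b\|.$$

This proves part 1. It also gives $Q(\tau)\le s\|\rho\|^2$, so by (5),

$$\int_0^\tau e^{-g}\,dt\le\frac{sZ^3}{12\kappa}.$$

Multiplying by $Z^2e^{-\lambda}$ proves part 2. By the mean value theorem, some $t_*$ satisfies $g(t_*)\ge\log(12\tau)-\log(sZ^3/\kappa)\ge s-\lambda$. This proves part 3. ∎

### Proof of Lemma B.3

**Part 1.** Choose $(l,r)$ with $\tilde S_k=U_k(l,r)$, and put $R=r-l$ and $d=r-k\ge1$. Comparing $S_k<U_k(l,r)$ with (3) gives

$$g<\beta(R).\tag{9}$$

We next show that the gaps at $l$ and $r$ are much wider. For $k\le r'\le Z$ we have $U_k(l,r')\le\tilde S_k$, where the defining formula gives $U_k(l,k)=S_k$. Multiplying by $(r'-l)/(k-l)$ yields

$$S_{r'}+\psi(r')\le\frac{(r'-l)\tilde S_k-(r'-k)S_l}{k-l},\qquad\psi(r')=\frac{(r'-k)(r'-l)}2\,\beta(r'-l).$$

The right side is affine in $r'$, and equality holds at $r'=r$. If $r<Z$, the second difference of the left side at $r$ is therefore nonpositive. Using $\beta(R+1)=\beta(R)+\lambda/(R+1)$ and $\beta(R-1)=\beta(R)-\lambda/R$, we get

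$$g_r\ge\psi(r+1)+\psi(r-1)-2\psi(r)=\beta(R)+\frac\lambda2\Big(d+1-\frac{(d-1)(R-1)}R\Big)\ge\beta(R)+\lambda.$$

By (9), $g_r\ge g+\lambda$, and (4) gives $|\dot S_r|\le\nu$. If $r=Z$, then $\dot S_r=0$.

The formula for $U_k$ is symmetric under reflection of the indices, so the same argument gives $|\dot S_l|\le\nu$. Finally, $\frac d{dt}\tilde S_k=\frac d{dt}U_k(l,r)$ is a convex combination of $\dot S_l$ and $\dot S_r$, so it is at most $\nu$.

**Part 2.** If $\tilde S_k=S_k$, their derivatives agree. The inequality $U_k(k-1,k+1)\le S_k$ gives $g_k\ge\beta(2)\ge\lambda$. Every pair separated by the $k$-th gap, other than the adjacent pair, is at distance at least $g_k+g\ge\lambda+g$. These pairs contribute at most $Z^2e^{-g-\lambda}=\nu$ to $\dot S_k$. Hence $\dot S_k\le\phi_k+\nu$. ∎
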